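# On the Width Transformers Need to Recognize Counter Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with only positional masking can recognize Shuffle-$k$, the shuffle of $k$ Dyck-1 languages, by giving each counter its own coordinates. We study how many coordinates are needed when attention is the exact softmax and one set of weights must work at every length. We first show that three layers of dimension 4 suffice for every $k$, and for every simplified and stateless counter machine. A second three-layer construction for Shuffle-$k$ has dimension $O(\log k)$ and only $O(\log^5 k)$ parameters outside the embedding table. In contrast, the least dimension at two layers is exactly $k$, however many heads and feed-forward units are used, and even in exact real arithmetic. One additional layer thus reduces the required size from at least linear to polylogarithmic.

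## 1 Introduction

The Transformer (Vaswani et al., 2017) usually has an embedding dimension far smaller than its vocabulary. Most symbols therefore cannot have a coordinate of their own, and it is not well understood which exact computations survive this constraint.

Counter languages are a natural test. Bhattamishra, Ahuja and Goyal (2020) showed that a masked Transformer of dimension $2k$ recognizes Shuffle-$k$. One layer averages the updates of the $k$ counters in separate coordinates, and a second checks the results. A tempting way to save coordinates is to let each bracket attend only to brackets of its own type. But softmax with fixed weights gives every position a weight of order $1/n$. On long inputs, the leakage from the other types can exceed the count being measured.

In this work, we show that a three-layer Transformer can cancel this leakage at all lengths, whereas a two-layer Transformer cannot do without $k$ coordinates. Our construction keeps attention over the input almost uniform and recovers the count from small differences between heads. It uses a start symbol, but no positional encoding, layer normalization, hard attention or length-dependent scaling.

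| Construction for Shuffle-$k$ | Layers | Dimension | Heads per layer |
|---|---|---|---|
| Bhattamishra et al. (2020) | 2 | $2k$ | 1 |
| Proposition 5.1 | 2 | $k$, optimal for any number of heads | 1 |
| Proposition 4.1(a) | 3 | $4$ | $O(k^3)$ |
| Proposition 4.1(b) | 3 | $O(\log k)$ | $O(\log^3 k)$ |
| Section 4, single-head form | $\operatorname{polylog} k$ | $O(\log k/\log\log k)$ | 1 |

## 2 Related Work

Several works extend the construction of Bhattamishra et al. (2020). Yang and Chiang (2024) compile a counting logic into softmax Transformers with layer normalization. Sälzer et al. (2025) express polynomial inequalities between letter counts in unmasked models. Both store counts in separate coordinates. The closest result is that of Hayakawa and Sato (2024, Proposition 3), who obtain width $O(\log k)$ for Shuffle-$k$ with three single-head layers, a start symbol and layer normalization. As we understand their proofs, large scores are used to let softmax stand in for hard attention. Yang et al. (2024) make such simulations valid at all lengths through temperature scaling or unbounded positional encodings. Yehudai et al. (2024) study counting when the dimension is below the vocabulary size, and their construction in that regime grows with the input length. We know of no earlier recognizer of size $o(k)$ in the model considered here.

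On the side of limitations, Chen et al. (2024) separate depths for function composition under a precision bound. Kozachinskiy et al. (2026) and Rajaraman et al. (2026) prove one-layer lower bounds in real arithmetic by clearing softmax denominators, a step we also use. We restrict inputs to a region where certain tests are constant, as Yang et al. (2025) do in their cropping lemma, and we use the classical partition of Prouhet (1851).

Our upper bounds also borrow known ideas. A start symbol reveals the inverse position (Kazemnejad et al., 2023). Finite differences extract monomials from a smooth nonlinearity (see Pinkus, 1999). A polynomial in the distance tests equality on a set with few distances (Delsarte et al., 1977). Sums of heads can realize polynomials in a count up to a positive factor (Hsu and Xu, 2026).

## 3 Definitions

The input is a nonempty word $w=s_1\cdots s_n$ over $\Sigma$, preceded by a start symbol $s_0=\triangleright$. Bhattamishra et al. (2020) use such a symbol for Boolean expressions, though not for Shuffle-$k$. Position $i$ initially holds $\mathbf x_i=f_e(s_i)\in\mathbb R^d$, and we call $d$ the *dimension*.

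A *head* consists of affine maps $Q,K:\mathbb R^d\to\mathbb R^{d'}$ and $V:\mathbb R^d\to\mathbb R^d$. Its output at position $i$ is
$$
\frac{\sum_{j=0}^{i}e^{\langle Q(\mathbf x_i),K(\mathbf x_j)\rangle}\,V(\mathbf x_j)}{\sum_{j=0}^{i}e^{\langle Q(\mathbf x_i),K(\mathbf x_j)\rangle}} .
$$
A *layer* adds the outputs of its heads to $\mathbf x_i$ and then applies $\mathbf x\mapsto\mathbf x+O(\mathbf x)$, where $O$ is a ReLU feed-forward network (FFN). The output $y(w)$ is a linear function of the final vector at position $n$. The Transformer *recognizes* $L$ if $y(w)\ge0\iff w\in L$ for all nonempty $w$. Its *size* is the number of parameters outside the table $f_e$.

Our constructions have $d'\le d$ and FFNs with one hidden layer. Such an FFN can compute sums of continuous piecewise affine functions of single coordinates. In particular, it can cancel the residual connection and overwrite the vector. Our lower bound allows any $d'$ and FFNs of any depth.

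### 3.1 Formal Languages

Let $\mathbf p_i\in\mathbb N^\Sigma$ list the number of occurrences of each symbol in $s_1\cdots s_i$.

**Shuffle-Dyck.** The alphabet of Shuffle-$k$ consists of brackets $[_t$ and $]_t$ of types $t=1,\dots,k$. Counter $t$ is the linear form $c_t(\mathbf p)=p_{[_t}-p_{]_t}$. A word belongs to the language if $c_t(\mathbf p_i)\ge0$ and $c_t(\mathbf p_n)=0$ for all $t$ and $i$. We write $t(a)$ for the type of a bracket $a$. We put $\chi(a)=0$ if $a$ is opening and $\chi(a)=1$ if it is closing.

**Counter machines.** In a *simplified and stateless* machine (Bhattamishra et al., 2020), each symbol adds a fixed integer vector to $k$ counters that start at zero. Acceptance is an arbitrary function of the last symbol and of the set of counters that are nonzero at the end. A *vector addition system* has the same updates, and accepts when the counters never become negative and end at zero.

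## 4 Expressiveness Results

**Proposition 4.1.** *For every $k\ge2$, Shuffle-$k$ is recognized by a three-layer Transformer with*

*(a) dimension $4$, $O(k^3)$ heads and $O(k)$ hidden units,*

*and, for any integers $r\ge1$ and $B\ge2$ with $B^r\ge k$, by one with*

*(b) dimension $2r+6$, $O(r^3B^6)$ heads and $O(rB)$ hidden units.*

*In particular, $B=2$ gives dimension $O(\log k)$ and size $O(\log^5k)$.*

*Proof.* Consider the odd integers
$$
Y_i=1+2c_{t(s_i)}(\mathbf p_i),\qquad Y_i'=1-2\sum_{t=1}^kc_t(\mathbf p_i).
$$
A counter changes only at brackets of its own type. Hence $w$ is in Shuffle-$k$ exactly when all $Y_i$ are positive and $Y_n'$ is positive.

*Codes.* We choose maps $q,\kappa:\Sigma\to\mathbb R^\rho$ such that $D(a,b)=\langle q(a),\kappa(b)\rangle$ takes at most $m$ values. For (a), let $\rho=1$, $m=4k$ and
$$
\kappa(b)=2^{2t(b)+\chi(b)},\qquad q(a)=4^{-t(a)},\qquad D(a,b)=2^{2(t(b)-t(a))+\chi(b)} .
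$$
For (b), let $\rho=r+2$ and $m=2rB^2$. Give the types distinct digit vectors $\mathbf v_t\in\{1,\dots,B\}^r$, and put
$$
\kappa(b)=\bigl(\mathbf v_{t(b)},\,1,\,2\|\mathbf v_{t(b)}\|^2+\chi(b)\bigr),\qquad
q(a)=\bigl(-4\mathbf v_{t(a)},\,2\|\mathbf v_{t(a)}\|^2,\,1\bigr).
$$
Then $D(a,b)=2\|\mathbf v_{t(a)}-\mathbf v_{t(b)}\|^2+\chi(b)$.

In both cases $D(a,b)$ determines $\chi(b)$ and whether $t(a)=t(b)$. Interpolation therefore gives polynomials $P,P'$ of degree at most $m$ with
$$
Y_i=1+\sum_{j=1}^iP\bigl(D(s_i,s_j)\bigr),\qquad Y'_i=1+\sum_{j=1}^iP'\bigl(D(s_i,s_j)\bigr).\tag{1}
$$

Let $d=2\rho+2$. Embed $a\in\Sigma$ as $(\kappa(a),0,0,\mathbf 0)$ and $\triangleright$ as $(\mathbf 0,1,0,\mathbf 0)$. We call the second of these four blocks the *flag*. Let $\eta\in(0,1)$ be a small constant, fixed below, and put $\varepsilon_i=1/(i+\eta)$.

*First layer.* One head gives score $\ln\eta$ to position $0$ and score $0$ to all others. Its value is the flag divided by $\eta$. It outputs $\varepsilon_i$, which we write in the third block.

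For integers $v,u$ and $0\le\varepsilon\le1$,
$$
\mathsf{ReLU}(v-u+\varepsilon)-\mathsf{ReLU}(v-u)=\varepsilon\cdot\mathbf 1[v\ge u].
$$
So an FFN can multiply $\varepsilon_i$ by any function of an integer coordinate, using two units for each possible value of that coordinate. In (a), $q$ is a function of $\kappa$. In (b), each coordinate of $q$ is a sum of functions of single digits. With the stated number of units, we can thus make each position $i\ge1$ hold
$$
\bigl(\kappa(s_i),\,0,\,\varepsilon_i,\,\varepsilon_i\,q(s_i)\bigr).\tag{2}
$$
The first two blocks at position $0$ remain $(\mathbf 0,1)$.

*Second layer.* Put $E=2m+3$, and apply Lemma B.1 with $U=1$ to both sums in (1). For sufficiently small $\eta$, it gives two groups of $(E+1)^3$ heads whose outputs sum to numbers $T_i$ and $T'_i$. These vanish at $i=0$, and for every input and every $i\ge1$,
$$
|T_i-\varepsilon_i^EY_i|\le\tfrac12\varepsilon_i^E,\qquad |T'_i-\varepsilon_i^EY'_i|\le\tfrac12\varepsilon_i^E .
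$$
For $1\le i\le n$, the numbers $T_i,T_i'$ therefore have the signs of $Y_i,Y_i'$, and have absolute value at least $\frac12(n+1)^{-E}$.

We add $T_i'$ to the second block and $T_i$ to the third. A negated copy of the first layer's head, run in parallel, removes $\varepsilon_i$ from the third block. The first three blocks are now $(\kappa(s_i),T'_i,T_i)$ for $i\ge1$ and $(\mathbf 0,1,0)$ for $i=0$. Writing $(\kappa,T',T)$ for these blocks, the FFN replaces the whole vector by
$$
\bigl(\mathsf{ReLU}(1-\kappa_1),\ \mathsf{ReLU}(-T),\ \mathsf{ReLU}(-T'),\ 0,\dots,0\bigr).
$$
Since $\kappa_1(a)\ge1$ for $a\in\Sigma$, the first coordinate is again a flag for position $0$.

*Third layer.* The head of the first layer, with $\eta$ replaced by $\beta$, outputs $1/(n+\beta)$ at position $n$. By partial fractions, $E+1$ such heads together output
$$
y_n^*=\frac14\prod_{\beta=1}^{E+1}\frac1{n+\beta}\ \le\ \frac14(n+1)^{-E-1}.
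$$
We write this in the fourth coordinate, and a uniform head subtracts from it the average of the second coordinate. The FFN is zero. The output is the fourth coordinate minus the third:
$$
y(w)=y_n^*-\frac1{n+1}\sum_{i=1}^n\mathsf{ReLU}(-T_i)-\mathsf{ReLU}(-T'_n).
$$
If $w$ is in Shuffle-$k$, then $y(w)=y_n^*$. Otherwise one of the two subtracted terms is at least $\frac12(n+1)^{-E-1}$, so $y(w)\le-y_n^*$.

Finally, for $B=2$ and $r=\lceil\log_2k\rceil$ there are $O(r^3)$ heads with $O(r^2)$ parameters each. ∎

For $B=2$, the output has a strict margin $y_n^*=(n+\log k)^{-O(\log k)}$. The weights depend on $k$ and may be large, but they do not depend on $n$.

The saving does not rely on how heads are counted. If the head dimensions must add up to at most $d$, padding the $B=2$ construction gives $d=O(\log^4k)$. If only one head per layer is allowed, we run the heads in successive layers and accumulate $T_i,T'_i$ in two extra coordinates. This gives dimension $2r+8$ and depth $O(r^3B^6)$. For $B=\lceil\log_2k\rceil+1$, the dimension is $O(\log k/\log\log k)$ and the depth is polylogarithmic.

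Dimension 4 also suffices for a much larger class. It includes the simplified and stateless machines, for which Bhattamishra et al. (2020) use dimension $2k+|\Sigma|$. The proof is in Appendix B.

**Proposition 4.2.** *For each $a\in\Sigma$, let $f_a$ and $g_a$ be integer polynomials in the letter counts. Then the language*
$$
\{w:\ f_{s_i}(\mathbf p_i)\ge0\text{ for }1\le i\le n,\text{ and }g_{s_n}(\mathbf p_n)\ge0\}
$$
*is recognized by a three-layer Transformer of dimension $4$, with a number of heads depending on the language. This covers every simplified and stateless counter machine and every vector addition system.*

## 5 Limitations of the Two-Layer Transformer

With one layer, the output depends only on $s_n$ and $\mathbf p_n$, so the model cannot distinguish $[\,]\,[\,]$ from $]\,[\,[\,]$. Two layers are therefore necessary, and we determine their dimension exactly.

**Proposition 5.1.** *For $k\ge2$, the least dimension of a two-layer Transformer recognizing Shuffle-$k$ is $k$. This holds with or without the start symbol.*

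*Proof.* *Upper bound.* Embed $[_t$ as the $t$-th unit vector, $]_t$ as its negative, and $\triangleright$ as $\mathbf 0$. A uniform head with $V(\mathbf x)=\mathbf x/3$ adds $\theta_t=c_t(\mathbf p_i)/(3(i+1))$ to coordinate $t$. Without the start symbol, the denominator is $3i$.

Since $|\theta_t|\le1/3$, the number $\theta_t$ is coordinate $t$ minus the nearest integer. On the values that occur, this agrees with a continuous piecewise affine function. The FFN can thus replace the vector by
$$
\Bigl(\sum_t\max(0,-\theta_t),\ \sum_t|\theta_t|,\ 0,\dots,0\Bigr).
$$
The second layer adds the average of the first coordinate to the second, and $y(w)$ is the negative of the result. It is zero on Shuffle-$k$ and negative elsewhere.

*Lower bound.* Fix a two-layer recognizer of dimension $d$. We may assume that each layer has a head. Let $\mathcal A$ be the space of functions $b\mapsto\ell(f_e(b))$ on $\Sigma$, with $\ell$ affine. Its dimension is at most $d+1$.

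Call a type $t$ *visible* if some function in $\mathcal A$ is positive on $[_t$, negative on $]_t$, and zero on all other symbols. If all types are visible, these $k$ functions and the constant $1$ are linearly independent, so $d\ge k$. Suppose, for a contradiction, that $t$ is not visible.

*The first layer is analytic near a point where counter $t$ vanishes.* For $a\in\Sigma$ and a first-layer head $h$, put $w_h(b)=e^{\langle Q_h(f_e(a)),K_h(f_e(b))\rangle}$. If there is no start symbol, put $w_h(\triangleright)=0$. Define
$$
A_a(\mathbf p,\zeta)=f_e(a)+\sum_h\frac{\sum_{b\in\Sigma}p_b\,w_h(b)V_h(f_e(b))+\zeta\,w_h(\triangleright)V_h(f_e(\triangleright))}{\sum_{b\in\Sigma}p_b\,w_h(b)+\zeta\,w_h(\triangleright)} .\tag{3}
$$
Let $\Phi$ be the first FFN together with its residual connection. After the first layer, position $i\ge1$ holds
$$
\Phi\bigl(A_{s_i}(\mathbf p_i,1)\bigr)=\Phi\bigl(A_{s_i}(\zeta\mathbf p_i,\zeta)\bigr)\qquad\text{for every }\zeta>0.
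$$
Lemma C.1 gives a positive integer vector $\mathbf p^*$, with $c_t(\mathbf p^*)=0$ and all counters nonnegative, that has the following property. Near $(\mathbf p^*,0)$ and for $\zeta>0$, each $\Phi\circ A_a$ agrees with a function $\Psi_a$ that is analytic at $(\mathbf p^*,0)$.

*A family of words.* Fix an integer $\Gamma>\max_bp_b^*$. Put $W_0=[_t\,]_t\,[_t$ and $W_1=\;]_t\,[_t\,[_t$. For $J\ge1$, $N>2J$ and $\mathbf u=(u_0,\dots,u_{J-1})\in\{0,1\}^J$, consider
$$
w(\mathbf u)=v\;W_{u_0}W_{u_1}\cdots W_{u_{J-1}}\;v'.
$$
The prefix $v$ has counts $N\mathbf p^*$. The suffix $v'$ brings every count to $N\Gamma$ and ends in $]_t$. Both are independent of $\mathbf u$, and both list their opening brackets before their closing brackets. Block $j$ starts with counter $t$ equal to $j$. Hence $w(\mathbf u)$ is in Shuffle-$k$ exactly when $u_0=0$.

*What the second layer receives.* Put $\zeta=1/N$. After the first layer, the last position holds $\mathbf z(\zeta)=\Phi(A_{]_t}(\Gamma\mathbf 1,\zeta))$. The map $\Phi$ is affine on each of finitely many polyhedra, and an analytic function of $\zeta$ has constant sign for small $\zeta>0$. So $\mathbf z(\zeta)$ agrees, for small $\zeta>0$, with a function analytic at $0$.

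Let $\varphi(\mathbf z,\mathbf z')$ list the vectors $e^{\langle Q(\mathbf z),K(\mathbf z')\rangle}(1,V(\mathbf z'))$ for all second-layer heads. Let $\mathbf S(\mathbf u)$ be the sum of $\varphi(\mathbf z(\zeta),\mathbf z')$ over the first-layer outputs $\mathbf z'$ at all positions of $w(\mathbf u)$. The head outputs at the last position are ratios of coordinates of $\mathbf S(\mathbf u)$, with positive denominators.

The output $y$ is piecewise affine in these ratios. Its sign is therefore determined by the signs of finitely many affine functions of them. Clearing denominators, we obtain a constant $C$ depending only on the Transformer such that, for each $N$, acceptance is determined by the signs of $C$ polynomials of degree at most $C$ in $\mathbf S(\mathbf u)$.

*The effect of one block.* Changing $u_j$ changes the pair $(s_i,\mathbf p_i)$ only at the first two positions of block $j$. At those positions,
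$$
\zeta\mathbf p_i=\mathbf p^*+j\zeta\,\mathbf g+\zeta\mathbf g',
$$
where $\mathbf g$ is the count vector of a whole block, and $\mathbf g'$ is that of its first one or two symbols. For fixed $J$ and large $N$, the first-layer outputs there are given by the functions $\Psi_a$. Hence
$$
\mathbf S(\mathbf u)=\mathbf S(\mathbf 0)+\sum_{j<J}u_j\,\Omega(j\zeta,\zeta).
$$
Here $\Omega(\xi,\zeta)$ is a signed sum of four terms $\varphi\bigl(\mathbf z(\zeta),\Psi_a(\mathbf p^*+\xi\mathbf g+\zeta\mathbf g',\zeta)\bigr)$. It is analytic at $(0,0)$ and does not depend on $J$ or $N$.

Choose $J$ by Lemma C.2 for $\Omega$ and $C$, and then take $N$ large. Apply that lemma to the $C$ polynomials translated by $\mathbf S(\mathbf 0)$. It gives $\mathbf u,\mathbf u'$ with $u_0=0$ and $u_0'=1$ on which the Transformer makes the same decision. Only one of the two words is in Shuffle-$k$, a contradiction. ∎

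It matters that one network must handle all lengths. Suppose a head at position $i$ uses scores $-\lambda(t(s_i)-t(s_j))^2$ and values $(-1)^{\chi(s_j)}$, with score $0$ and value $\frac12$ at the start symbol. Its numerator is within $ne^{-\lambda}$ of $c_{t(s_i)}(\mathbf p_i)+\frac12$. Two single-head layers of constant dimension therefore suffice while $n<e^\lambda/2$. By Proposition 5.1, no choice of weights extends this to all $n$ when $d<k$.

## 6 Discussion

The cost of tracking $k$ counters depends sharply on depth. One layer cannot recognize Shuffle-$k$, two layers need dimension exactly $k$, and three layers can do it in dimension 4, or alternatively in polylogarithmic size. The additional layer supplies queries of order $1/i$. At that scale, differences between heads give unnormalized sums accurately enough to read off the sign of an integer.

Several questions remain open. We prove no size lower bound for three or more layers, so we do not know whether constant total size is possible. Our three-layer constructions use the start symbol, and our lower bound does not cover layer normalization. The constructions also depend on fine cancellations and have small margins. We have run no experiments and make no claim that training finds them.

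## A Roadmap

Appendix B proves the attention lemma used in Section 4, and then Proposition 4.2. Appendix C proves the two lemmas used in Section 5.

## B Expressiveness Results

**Lemma B.1.** *Let $q,\kappa:\Sigma\to\mathbb R^\rho$ and $D_{ij}=\langle q(s_i),\kappa(s_j)\rangle$. Let $P_0,\dots,P_U$ be real polynomials of degree at most $m$, let $E=2m+2U+1$, and put*
$$
Y_i=\sum_{u=0}^UY_i^{(u)},\qquad Y_i^{(u)}=\sum_{1\le j_1,\dots,j_u\le i}P_u(D_{ij_1}+\dots+D_{ij_u}),
$$
*where $Y_i^{(0)}=P_0(0)$. For every sufficiently small $\eta>0$, there are $(E+1)^3$ heads with scalar values and the following property. Suppose that positions $i\ge1$ hold the vectors (2), and that the first two blocks at position $0$ are $(\mathbf 0,1)$. Then, on every input, the sum $T_i$ of the head outputs satisfies $T_0=0$ and $|T_i-\varepsilon_i^EY_i|\le\frac12\varepsilon_i^E$ for all $i\ge1$.*

*Proof.* Fix $i\ge1$. Write $\varepsilon=\varepsilon_i$ and $\delta=\eta\varepsilon\le\eta$, and let
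$$
\mu(x)=\varepsilon\sum_{j=1}^ie^{xD_{ij}},\qquad\text{so that }\mu(0)=i\varepsilon=1-\delta .
$$
Constants in $O(\cdot)$ depend only on $q,\kappa,m,U$ and the polynomials. They do not depend on $\eta$, $i$ or the input. We write $[x^l]$ for a Taylor coefficient at $0$.

*The heads.* There is one head for each $(\alpha,\beta,\gamma)\in\{1,\dots,E+1\}^3$. Its key consists of the first two blocks, and its value is a multiple of the flag. Its query is
$$
\bigl(\alpha\delta\,q(s_i),\ \ln(\beta\eta)+\gamma\delta\bigr),
$$
which is a fixed affine function of (2). The attention weight of position $0$ is then $F(\alpha\delta,\beta\delta,\gamma\delta)$, where
$$
F(x,y,z)=\frac{ye^z}{\mu(x)+ye^z}=\sum_{p\ge1}(-1)^{p-1}y^pe^{pz}\mu(x)^{-p}.\tag{4}
$$

Let $\bar D\ge1$ bound all $|\langle q(a),\kappa(b)\rangle|$, and take $\eta\le1/8$. For complex $x,y,z$ of modulus at most $1/(10\bar D)$, we have $|\mu(x)-1|\le1/4$ and $|ye^z|\le1/4$. On this fixed polydisc, (4) is valid and $F$ is holomorphic with $|F|\le1$. By Cauchy's estimates, for small $\eta$, replacing $F(\alpha\delta,\beta\delta,\gamma\delta)$ by its Taylor polynomial of total degree $E$ causes an error $O(\delta^{E+1})$.

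The scores do not depend on $u$. We may therefore treat each $u$ separately and add the resulting values. Fix $u$, and write $P_u(X)=\sum_{l\le m}\pi_lX^l$. Expanding $\mu^u$ gives
$$
\sum_{l\le m}\pi_l\,l!\,[x^l]\mu(x)^u=\varepsilon^uY_i^{(u)} .\tag{5}
$$

*Removing the denominator.* Only negative powers of $\mu$ occur in (4), so we express $\mu^u$ through them. Let $M=m+u+1$. Let $\sum_{p=1}^M\omega_p\xi^{p-1}$ be the Taylor polynomial of degree $M-1$ of $\xi^{-u-1}$ at $\xi=1$. Substituting $\xi=1/v$ shows that $v^u-\sum_p\omega_pv^{-p}$ vanishes to order at least $M$ at $v=1$.

On the circle $|x|=\delta$ we have $|\mu(x)-1|=O(\delta)$. For $l\le m$, Cauchy's estimate on that circle gives
$$
[x^l]\Bigl(\mu^u-\sum_{p=1}^M\omega_p\mu^{-p}\Bigr)=O(\delta^{M-l})=O(\delta^{u+1}).\tag{6}
$$

*Combining the heads.* Let $R=E-u$, and note that $R\ge m+M$. For $0\le l,p,h\le E$, put
$$
C_{lph}=\begin{cases}(-1)^{p-1}\,\pi_l\,l!\,\omega_p\,h!/p^h&\text{if }l\le m,\ 1\le p\le M,\ l+p+h=R,\\0&\text{otherwise.}\end{cases}
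$$
There are numbers $\lambda_{\alpha\beta\gamma}$, independent of $\eta$, such that
$$
\sum_{\alpha,\beta,\gamma}\lambda_{\alpha\beta\gamma}\,\alpha^l\beta^p\gamma^h=C_{lph}\qquad(0\le l,p,h\le E).
$$
Indeed, the matrix of this system is a tensor product of three invertible Vandermonde matrices.

For $p\ge1$, the coefficient of $x^ly^pz^h$ in (4) is $(-1)^{p-1}(p^h/h!)\,[x^l]\mu^{-p}$. Using the Taylor expansion of $F$, then (6) and (5), we get
$$
\begin{aligned}
\sum_{\alpha,\beta,\gamma}\lambda_{\alpha\beta\gamma}F(\alpha\delta,\beta\delta,\gamma\delta)
&=\delta^R\sum_{l\le m}\pi_l\,l!\,[x^l]\sum_{p=1}^M\omega_p\mu^{-p}+O(\delta^{E+1})\\
&=\eta^R\varepsilon^EY_i^{(u)}+O(\delta^{E+1}).
\end{aligned}
$$

Give head $(\alpha,\beta,\gamma)$ the value $\eta^{-R}\lambda_{\alpha\beta\gamma}$ times the flag. The outputs then sum to $\varepsilon^E(Y_i^{(u)}+O(\eta))$. Adding over $u$ and taking $\eta$ small gives the required bound. Position $0$ attends only to itself, so each $u$ contributes $\eta^{-R}C_{000}=0$ to $T_0$. ∎

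*Proof of Proposition 4.2.* Put
$$
Y_i=i\,\bigl(2f_{s_i}(\mathbf p_i)+1\bigr),\qquad Y'_i=i\,\bigl(2g_{s_i}(\mathbf p_i)+1\bigr).
$$
These are nonzero integers, and $w$ is in the language exactly when all $Y_i$ and $Y'_n$ are positive. Since $i$ is the sum of the entries of $\mathbf p_i$, both are polynomials in $\mathbf p_i$ without constant term, with coefficients depending on $s_i$. Let $U$ bound their degrees.

A monomial of degree $u$ in $\mathbf p_i$ is a constant times the number of tuples $(j_1,\dots,j_u)\in\{1,\dots,i\}^u$ whose symbols form a prescribed multiset. Thus $Y_i$ and $Y_i'$ are sums, over tuples of lengths $1,\dots,U$, of functions of $s_i$ and of the tuple's multiset of symbols.

Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$, and put
$$
\kappa(b)=(U+1)^b,\qquad \Lambda=(U+1)^{|\Sigma|+1},\qquad q(a)=\Lambda^a .
$$
For $1\le u\le U$, the number $q(a)(\kappa(b_1)+\dots+\kappa(b_u))$ lies in $[\Lambda^a,\Lambda^{a+1})$. It therefore determines $a$, and its digits in base $U+1$ then determine the multiset of the $b_j$. By interpolation, $Y_i$ and $Y'_i$ have the form required by Lemma B.1, with a common $m$. The code $\kappa$ is injective and takes positive integer values. The three layers of Proposition 4.1(a) now apply unchanged, with $E=2m+2U+1$.

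It remains to cover the two kinds of machine. In both, the counters $c_1,\dots,c_k$ are integer linear forms in $\mathbf p_i$.

For a simplified and stateless machine, take $f_a=0$ and
$$
g_a=\sum_{S\subseteq\{1,\dots,k\}}\pm\,2^{k|S|}\prod_{t\in S}c_t^2 .
$$
The sign is $+$ if the machine accepts when the last symbol is $a$ and the set of nonzero counters is $S$. Suppose that this set is actually $S^*$. The terms with $S\not\subseteq S^*$ vanish. Each of the fewer than $2^k$ terms with $S\subsetneq S^*$ has absolute value at most $2^{-k}$ times that of the term for $S^*$. So $g_a$ has the correct sign.

For a vector addition system whose updates have absolute value at most $G$, take
$$
f_a=\prod_{t=1}^k\prod_{v=1}^G(c_t+v)^2-1,\qquad g_a=-\sum_{t=1}^kc_t^2 .
$$
This is correct because the first negative value of a counter lies in $\{-G,\dots,-1\}$. ∎

## C Lemmas for the Two-Layer Transformer

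We use the notation of Section 5. Signs take values in $\{-,0,+\}$.

**Lemma C.1.** *If $t$ is not visible, there is a positive integer vector $\mathbf p^*$, with $c_t(\mathbf p^*)=0$ and all counters nonnegative, such that each $\Phi\circ A_a$ agrees near $(\mathbf p^*,0)$, for $\zeta>0$, with a function analytic at $(\mathbf p^*,0)$.*

*Proof.* There are finitely many affine functions $\ell$ such that $\Phi$ is affine on each set where all their signs are constant. It suffices to choose $\mathbf p^*$ so that every $g=\ell\circ A_a$ has constant sign near $(\mathbf p^*,0)$ for $\zeta>0$.

Discard the functions $g$ that vanish identically. For each remaining one, write
$$
g(\mathbf p,\zeta)=\zeta^\nu g_\nu(\mathbf p)+O(\zeta^{\nu+1}),
$$
where $g_\nu$ is a nonzero homogeneous rational function. We claim that $g_\nu$ does not vanish identically on the hyperplane $\Pi=\{c_t=0\}$.

By (3),
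$$
g=\text{constant}+\sum_h\frac{N_h+\zeta n_h}{Z_h+\zeta z_h}.
$$
Here $n_h,z_h$ are constants, $Z_h=\sum_bw_h(b)p_b$, and $N_h=\sum_b\psi(b)w_h(b)p_b$ for some $\psi\in\mathcal A$ depending on $h$. The constant can be absorbed into the first fraction. The coefficient of $\zeta^\nu$ in the $h$-th fraction is $N_h/Z_h$ for $\nu=0$. For $\nu\ge1$ it is $(-z_h)^{\nu-1}(n_hZ_h-z_hN_h)/Z_h^{\nu+1}$. In either case,
$$
g_\nu=\sum_h\frac{M_h}{Z_h^{\nu+1}},\qquad M_h=\sum_b\psi_h(b)w_h(b)p_b,\qquad\psi_h\in\mathcal A.\tag{7}
$$
Merging terms with proportional $Z_h$ preserves this form. We may thus assume that no two $Z_h$ are proportional.

Their restrictions to $\Pi$ are nonzero, since $\Pi$ contains the all-ones vector. The restrictions are also pairwise nonproportional. Otherwise $Z_h-\lambda Z_{h'}=\theta c_t$ for some $\theta\ne0$, and evaluation at the all-ones vector gives $\lambda>0$. The function $\ln w_h-\ln w_{h'}-\ln\lambda$ lies in $\mathcal A$, because scores are affine in the embedding of the key symbol. Its sign at $b$ is that of $w_h(b)-\lambda w_{h'}(b)$, which is the coefficient of $p_b$ in $\theta c_t$. This would make $t$ visible.

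Suppose now that $g_\nu$ vanishes on $\Pi$. Clear denominators in (7). By unique factorization of polynomials on $\Pi$, each $Z_h^{\nu+1}$ divides $M_h$ there. As $M_h$ is linear,
$$
M_h=\lambda_hZ_h+\theta_hc_t
$$
for constants $\lambda_h,\theta_h$, with $\lambda_h=0$ if $\nu\ge1$. If some $\theta_h$ is nonzero, comparing coefficients shows that $\psi_h-\lambda_h$ or its negative makes $t$ visible. So all $\theta_h$ are zero, and $g_\nu$ is constant. Since it vanishes on $\Pi$, it is zero. This contradiction proves the claim.

The positive vectors in $\Pi$ with all counters nonnegative form a cone with nonempty interior in $\Pi$. Choose a rational point of this cone at which none of the finitely many $g_\nu$ vanishes, and scale it to an integer vector $\mathbf p^*$. Each $g/\zeta^\nu$ is analytic and nonzero at $(\mathbf p^*,0)$. Hence $g$ has constant sign nearby for $\zeta>0$. ∎

**Lemma C.2.** *Let $\Omega$ be an $\mathbb R^D$-valued function analytic at $(0,0)$, and let $C\ge1$ be an integer. There is a $J$ such that the following holds for all sufficiently small $\zeta>0$. For any $C$ polynomials on $\mathbb R^D$ of degree at most $C$, there are $\mathbf u,\mathbf u'\in\{0,1\}^J$, with $u_0=0$ and $u'_0=1$, such that each polynomial has the same sign at*
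$$
\sum_{j<J}u_j\,\Omega(j\zeta,\zeta)\qquad\text{and}\qquad\sum_{j<J}u'_j\,\Omega(j\zeta,\zeta).
$$

*Proof.* *Rescaling.* Let $\mathcal O$ be the ring of convergent real power series in $\zeta$. It is a principal ideal domain in which every nonzero element is a unit times a power of $\zeta$. Expand
$$
\Omega(X\zeta,\zeta)=\sum_{l\ge0}X^l\mathbf a_l(\zeta),\qquad\mathbf a_l\in\zeta^l\mathcal O^D .
$$
By the Smith normal form, there is an invertible matrix $G$ over $\mathcal O$ such that the vectors $G\mathbf a_l$ generate the module
$$
\zeta^{\nu_1}\mathcal O\oplus\dots\oplus\zeta^{\nu_e}\mathcal O\oplus0\oplus\dots\oplus0 .\tag{8}
$$
If $e=0$, then $\Omega=0$ and $J=1$ works. Assume $e\ge1$.

For each fixed $j$, the last $D-e$ coordinates of $G\Omega(j\zeta,\zeta)$ vanish. Dividing coordinate $h$ by $\zeta^{\nu_h}$, for $h\le e$, gives a vector $\mathbf w_j(\zeta)\in\mathbb R^e$ that is analytic at $0$. Thus $\Omega(j\zeta,\zeta)=L_\zeta\mathbf w_j(\zeta)$ for a linear map $L_\zeta$ independent of $j$.

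Since $\zeta^l$ divides $\mathbf a_l$, we have $\mathbf w_j(0)=\boldsymbol\pi(j)$ for a vector polynomial $\boldsymbol\pi$ of degree at most $\Delta=\max_h\nu_h$. Its coefficients come from the generators $G\mathbf a_l$ by the same division followed by evaluation at $0$. This operation maps (8) onto $\mathbb R^e$, so the coefficients span $\mathbb R^e$. By interpolation, so do the values of $\boldsymbol\pi$ at any $\Delta+1$ distinct points.

*Two sums with the same limit.* Let $J_0=2^{\Delta+1}$, and let $\tau_j\in\{0,1\}$ be the parity of the binary digit sum of $j$. Prouhet's identity states that
$$
\sum_{j<J_0}(-1)^{\tau_j}\boldsymbol\pi(j)=\mathbf 0 .
$$
Indeed, up to sign the left side is the $(\Delta+1)$-fold difference of $\boldsymbol\pi$ with steps $1,2,\dots,2^\Delta$. Hence $\sum_{j<J_0}\tau_j\boldsymbol\pi(j)$ and $\sum_{j<J_0}(1-\tau_j)\boldsymbol\pi(j)$ have a common value $\mathbf s$.

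*Avoiding zeros.* Put $J=J_0+C^2(\Delta+1)$. Divide the vectors $\boldsymbol\pi(j)$ with $J_0\le j<J$ into $C^2$ groups of $\Delta+1$. Each group spans $\mathbb R^e$. We claim that, given any $r$ groups, a nonzero polynomial $f$ of degree at most $r$ is nonzero at $\mathbf s$ plus some subset sum from those groups.

For constant $f$, use the empty sum. Otherwise, the first group contains a vector $\mathbf v$ for which $f(\cdot+\mathbf v)-f(\cdot)$ is nonzero, because a polynomial invariant under a spanning set of translations is constant. This difference has degree at most $r-1$. By induction, it is nonzero at a point $\mathbf s'$ obtained from the other groups. Then $f(\mathbf s')$ or $f(\mathbf s'+\mathbf v)$ is nonzero, proving the claim.

*Conclusion.* Suppose the lemma fails for this $J$ along a sequence $\zeta\to0^+$. For each such $\zeta$, compose the offending polynomials with $L_\zeta$. A composition that is identically zero distinguishes no points, so we may replace it by $1$. Scale each polynomial by a positive number so that its coefficient vector has norm $1$. Along a subsequence, the polynomials converge to nonzero polynomials $f_1,\dots,f_C$.

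Their product is nonzero and has degree at most $C^2$. By the claim, there are bits $u_j$, for $J_0\le j<J$, such that all of $f_1,\dots,f_C$ are nonzero at
$$
\mathbf s^*=\mathbf s+\sum_{J_0\le j<J}u_j\boldsymbol\pi(j).
$$
Put $u_j'=u_j$ for these indices. For $j<J_0$, put $u_j=\tau_j$ and $u'_j=1-\tau_j$, so that $u_0=0$ and $u_0'=1$.

Both $\sum_ju_j\mathbf w_j(\zeta)$ and $\sum_ju'_j\mathbf w_j(\zeta)$ tend to $\mathbf s^*$. Far enough along the subsequence, each polynomial therefore has the same sign at the two points. This contradicts the choice of the polynomials. ∎
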